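# SEAMS: The Worst-Case Price of an Unknown Tokenizer in Linguistic Steganography

Claude

*Autonomous unpublished manuscript*

**Abstract.** STEALTH (Fleshman, 2026) keys an exponential race by each token's bytes, so that a receiver can decode without the sender's tokenizer. We determine what this can cost in the worst case. Our receiver has unlimited computation and the exact distribution of the sender's text, and lacks only the sender's byte-pair-encoding (BPE) tokenizer. For every $g\ge2$ we construct languages with about $\log_2 g$ bits of entropy per token on which no sender making one forward pass per token can reliably convey a single bit. The vocabularies are polynomial in the text length.

We then show that, at $\ell$ bytes per token, the worst-case loss of secure one-pass schemes is $\log_2\ell+\log_2\log_2\ell\pm O(1)$ bits per token. The upper bound holds for every token-level model. It uses the byte-keyed race with a new decoder, SEAMS, whose running time is exponential in the payload length. The lower bound holds for every secure one-pass scheme, along a geometric sequence of values of $\ell$, and uses vocabularies exponential in a power of $\ell$.

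## 1. Introduction

A covert channel built on a language model (LM) carries at most the entropy of the model's text. When both parties run the same model, provably secure schemes come close to this limit [2–5]. STEALTH [1] lets the two models differ, even in their tokenizers. Its cross-family receivers decoded every message tested, but needed much more text. Those receivers differ from the sender both in the probabilities they assign to strings and in how they cut strings into tokens.

The second difference looks like a matter of representation, which a better scheme might remove for free. We show that it cannot be removed for free.

Suppose BPE splits `a-z` as `a` `-z` for some words `z`, and as `a-` `z` for the others. Suppose also that the text can continue with one word of each kind. The sender must choose between the tokens `a` and `a-` before its model shows either word. The receiver knows both words, but not which choice leads to which. The text has a full bit of entropy here, and neither party can connect the sender's choice to what the receiver sees.

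We prove three results.

- **An unknown tokenizer can erase the payload.** This holds even if the receiver knows the text distribution exactly and the sender gives up security. On the same family of instances, $Q$ forward passes per token yield at most about $\log_2(eQ)$ bits per token (Theorem 1).
- **A better decoder limits the damage.** With SEAMS and an exact receiver model, the byte-keyed race loses at most $\log_2(\ell\log_2\ell)+O(1)$ bits per token. Error in the receiver's model enters only inside the logarithm (Theorem 2).
- **No secure one-pass scheme does better in the worst case,** apart from the additive constant (Theorem 3).

Our hard instances are constructed rather than trained. They limit what a scheme can guarantee and do not contradict the measurements in [1].

## 2. Background and Related Work

We first fix notation and then describe the closest earlier work. Throughout, $\log$ is base 2.

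**Token models.** A text is a byte string ending in a reserved byte END. A *token model* has a vocabulary of distinct nonempty byte strings, in which END is a token and occurs in no other token. It maps each token sequence to a next-token distribution $p$, and it terminates almost surely. Its *language* $P$ is the law of the resulting text $X$. We write $B$ and $N$ for the numbers of bytes and tokens generated, and $P(w\mid x)$ for the probability that the bytes $w$ follow the prefix $x$.

**BPE.** A BPE tokenizer $\tau$ is an ordered list of merges [6, 7]. Starting from single bytes, each merge $(a,b)$ in turn replaces adjacent tokens $a,b$ by $ab$, scanning left to right. A *BPE instance* $(P,\tau)$ is the token model that generates $\tau(X)$ for $X\sim P$.

**The exponential race.** Let $E_w$ be independent $\mathrm{Exp}(1)$ variables. The minimizer of $E_w/p(w)$ has law $p$, and the minimum is $\mathrm{Exp}(1)$ and independent of the minimizer [1, Lemma 1]. Indexing this noise by byte offset and spelling is due to [1]. Races serve as channel codes in [8], and a logarithmic charge for an unknown likelihood ratio appears in [9]. Our decoder uses both ideas.

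**Tokenization.** Earlier work on segmentation ambiguity in steganography concerns receivers that have the sender's vocabulary [10–12]. Separately, a token model can be turned into an exact byte-level model by spending extra forward passes [13, 14]. We know of no earlier lower bound on the payload lost to an unknown tokenizer.

**Black-box steganography.** Dedić et al. [15] show that a sender who can only sample the channel needs exponentially many samples in its rate. The count in Theorem 1 is analogous, although our sender sees full next-token distributions and its entire tokenizer. To handle that knowledge we borrow the long random pad of bounded-storage cryptography [16], with an argument in the spirit of presampling [17].

## 3. Threat Model and Goals

The parties share a random key $K$ of any length. The sender holds a $k$-bit payload $m$ and its tokenizer, and it learns about $P$ through *passes*. The first pass returns the next-token distribution at the empty context. Each later *move* extends a context already evaluated by one token of positive probability. If that token is END, the text is posted. Otherwise a pass evaluates the new context.

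A pass is *extra* if its context is not a prefix of the posted token sequence. A *one-pass* sender makes no extra passes. STEALTH's plain sampler is of this kind.

The receiver gets $K$, the posted text, and a complete description of a language $P'$. Our lower bounds take $P'=P$, so the receiver can simulate a perfect model under any tokenizer it chooses. Neither party's computation is limited, and we count the receiver's coins as part of $K$.

**Definition 1 (Security).** A scheme is *secure* if, for every model and payload, the posted text has law $P$ over the choice of key and coins.

We treat keyed noise as truly random. Substituting a pseudorandom function gives computational security, as in [1]. The *loss* of a scheme is the amount by which its payload falls short of $\log(1/P(X))$. In the lower bounds, the success probability is averaged over a uniform payload and a random instance, so every scheme has a fixed instance on which it does no better.

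## 4. An Unknown Tokenizer Can Erase the Payload

### 4.1 Hiding a Labeling in a Merge List

Both lower bounds use one construction. Fix $g\ge2$ and a finite directed acyclic multigraph with one source and one sink. Let $\lambda$ be a random labeling of its edges by $\{0,\dots,g\}$. Label 0 is *passive* and the others are *active*. Assume that edges leaving the source are active, and that no path has more than $\rho$ consecutive passive edges.

**Words.** Fix $R\ge2$. A word is a triple $(e,i,y)$, where $e$ is an edge, $i\in[R]$ and $y\in\mathbb Z_{g+1}$. We call $(i,y)$ its *tag*. There is also a start word $z_0$.

Every word is spelled with $d$ bytes, as `#` followed by $d-1$ bits. With a filler byte $\diamond$ and END, the alphabet has five letters. If a larger alphabet is allowed, each word can instead be a single letter, so that $d=1$.

Draw independent uniform pads $\pi_e(i)\in\mathbb Z_{g+1}$. The word $(e,i,y)$ gets label $y+\pi_e(i)$, and $z_0$ gets label 1.

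**The tokenizer.** The merge list has three stages, each ordered by the length of the merged token.

1. Assemble every word from left to right.
2. For every word $z$ of label $c\ge1$, attach $c-1$ fillers on its left, one at a time. Call $\diamond^{c-1}z$ a *head*.
3. For every head $w$ and all passive words $z'_1,\dots,z'_\rho$, build $w\diamond^{g-1}z'_1\cdots\diamond^{g-1}z'_\rho\diamond^{g-1}$ from left to right, one filler or word at a time.

The only randomness in this list is the pads.

**The language.** For each edge, draw an independent uniform $i_e\in[R]$ and set
$$z_e=(e,\ i_e,\ \lambda(e)-\pi_e(i_e)).$$
This word has label $\lambda(e)$. Walk from source to sink along uniformly chosen edges $e_1,\dots,e_T$, and write
$$z_0\diamond^{g-1}z_{e_1}\diamond^{g-1}\cdots\diamond^{g-1}z_{e_T}\,\text{END}.$$
The tags of the words $z_e$ determine $P$.

**What a pass reveals.** On such a text, stage 1 forms the words and stage 2 forms the heads. In stage 3, each head absorbs everything up to the next head or END. A token that precedes an edge of label $c\ge1$ therefore ends in $g-c$ fillers.

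So a context fixes a path to some node $u$ and the *label* $c$ of the next edge. A pass there *exposes* the edges of label $c$ leaving $u$, together with all passive edges reachable from them along passive edges. The next-token distribution is determined by:

- the exposed edges, with their labels and tags;
- the number of edges of each label at each node reached.

We take these data to be the response. The first pass reports only the counts at the source, and a pass at the sink offers only END. We name moves by edges and labels.

### 4.2 The Blind Game

The sender knows every pad and might try to signal through them. The next lemma rules this out.

In the *blind game*, the tags are independent and uniform, and independent of $\lambda$. The sender gets $K$, $m$ and the responses above, but no tokenizer. It may abort, which counts as failure. The receiver is unchanged.

**Lemma 1 (Blind simulation).** Suppose that on each instance the sender has at most $2^S$ possible move sequences. Then there is a blind sender for which the laws of $(K,m,\lambda,\text{tags},\text{moves})$ in the two games are within total variation distance $\sqrt{S/R}$. Until it aborts, it makes only moves that the real sender could make. Proof in Appendix A.

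### 4.3 No Payload Gets Through

**Theorem 1 (Erased payload).** Let $n\ge1$, $g\ge2$ and $J\ge0$ be integers, and let $0<\delta<1$. There is a distribution on BPE instances with the following properties.

- Each language is uniform on $g^n$ texts, each with $n+2$ tokens and $n(g-1+d)+d+1$ bytes.
- The vocabulary has size polynomial in $n$, $g$, $J$ and $1/\delta$. Over five letters $d=O(\log(ng(J+1)/\delta))$, and over a polynomial-size alphabet $d=1$.
- Every scheme making at most $J$ extra passes, secure or not, succeeds with probability at most
$$2^{-k}\binom{n+J}{n}+\delta .$$

Proof in Appendix A.

For a one-pass sender the bound is $2^{-k}+\delta$, so the receiver does barely better than guessing. With $d=1$ there are about $g$ letters and $\log g$ bits of entropy per token, and all of that entropy is lost. The case $g=2$ already has one bit per token, about the rate that arithmetic coding reaches on long payloads in [1].

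With $J=(Q-1)n$, the binomial coefficient is at most $(eQ)^n$. Whenever $d\le g$, the mean token length $\ell$ is $\Theta(g)$, so reducing the loss to $O(1)$ bits per token takes $Q=\Omega(\ell)$ passes per token.

By contrast, a receiver with the tokenizer and no model loses nothing on these instances. The sender writes its one-time-padded payload as the sequence of labels, and the receiver reads the labels off the token boundaries.

## 5. SEAMS

SEAMS (Summed Evidence Across Many Segmentations) keeps the byte-keyed race and changes how the text is scored. STEALTH's receiver tests the segments that its own tokenizer produces. Ours tests every segmentation.

### 5.1 Encoding

The key supplies independent $\mathrm{Exp}(1)$ variables $E(m,t,w)$ for all payloads $m$, byte offsets $t$ and byte strings $w$. At offset $t$, the sender emits the token that minimizes $E(m,t,w)/p(w)$. This is the byte-keyed sender of [1] with the whole payload as one chunk. Offsets strictly increase, so each race reads fresh noise and the scheme is secure.

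### 5.2 Decoding

The receiver fixes a bound $\ell\ge2$ on the mean token length and a tolerance $\kappa\ge0$ for model error. Put
$$\beta=2\ln(e\ell)+\kappa,\qquad \omega(j)=\frac1\ell\Bigl(1-\frac1\ell\Bigr)^{j-1},\qquad f_q(E)=\frac{1}{2\beta E}\exp\Bigl(-\frac{|\ln(E/q)|}{\beta}\Bigr).$$
Here $\omega$ is a prior on token lengths. The density $f_q$ expects a winner's noise to be near $q$, with wide latitude, because a token's probability need not equal the probability of its bytes.

If $P'(X)=0$, the receiver reports failure. Otherwise it outputs the payload $m'$ that maximizes
$$Z_{m'}=\sum_{X=w_1\cdots w_a}\ \prod_{i=1}^{a}\omega(|w_i|)\,f_{q_i}\bigl(E(m',t_i,w_i)\bigr).$$
The sum runs over all splittings of $X$ into nonempty strings. In each, $t_i$ is the offset of $w_i$ and $q_i=P'(w_i\mid w_1\cdots w_{i-1})$. Given the probabilities of the prefixes of $X$, dynamic programming computes each of the $2^k$ scores with $O(B^2)$ arithmetic operations and noise lookups.

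**Theorem 2 (Decoding guarantee).** For every token model, receiver language $P'$, payload and $\delta>0$, the probability that SEAMS fails while
$$B\le\ell N,\qquad \ln\frac{P(X)}{P'(X)}\le\kappa N,\qquad k\le\log\frac1{P(X)}-N\log(34\,\ell\beta)-\log\frac1\delta \tag{1}$$
all hold is at most $\delta$. Proof in Appendix A.

For $P'=P$, take $\kappa=0$. The loss is then $\log(\ell\log\ell)+O(1)$ bits per token. The theorem does not assume BPE, and it allows models that spell one text in several ways. It promises nothing when the entropy per token is below this loss.

## 6. Optimality Analysis

### 6.1 A Matching Lower Bound

Theorem 2 pays about $\log\ell$ to locate each boundary and $\log\log\ell$ to learn the scale of the token's probability. Both charges are necessary.

**Theorem 3 (Optimality).** Let $h$ be a sufficiently large integer, $F=2^h$ and $\ell=2F^4$. Let $n\le2^{F^2}$ be a positive multiple of $F$, and put $H=4hFn$. There is a distribution on BPE instances over five letters with the following properties.

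- Each language is uniform on $2^H$ texts of $(1+o(1))\ell n$ bytes.
- An honest text has $(1+O(1/h))n$ tokens with probability $1-o(1)$.
- Every secure one-pass scheme with
$$k>H-n\bigl(\log(\ell\log\ell)-40\bigr)$$
succeeds with probability $o(1)$.

The limits are as $h\to\infty$, uniformly in $n$. The vocabulary is exponential in a power of $\ell$. Proof in Appendix A.

The proof uses security only to ensure that the posted text has about as many tokens as an honest one, which a warden can check efficiently.

**The instance.** Take $g=F^3$. Chain $b=n/F$ complete $F^4$-ary trees of depth $F^2$, identifying the leaves of each tree with the root of the next. The leaves of the last tree form the sink. Nodes other than the roots and the sink are *inner*.

Each root has activity $\eta=1$. Each inner node independently draws
$$\eta=2^{-j}\ \text{ with probability }\ \frac{2^j}{Fh}\quad(j=1,\dots,h),\qquad \eta=0\ \text{ otherwise}. \tag{2}$$
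Each node then labels its outgoing edges uniformly at random, subject to having exactly $\eta F$ edges of each active label. Thus a fraction $\eta$ of its edges are active.

The mean of $\eta$ is $1/F$, so a token spans about $F$ words. Each of the $h$ scales contributes only $1/(Fh)$ to this mean. The factor $h=\Theta(\log\ell)$ between these two quantities produces the second-order term.

Consider a blind one-pass sender, and fix its coins, the key, the payload and the tags. Let $\mathcal C_i$ be the set of paths consistent with its first $i$ tokens. Let $\mathcal F_i$ be generated by its first $i$ responses and by $\mathcal C_i$. Call a token *inner* if it ends at an inner node.

**Lemma 2 (Cost of one token).** Let $\Gamma=Fgh$, and let $\nu$ be an $\mathcal F_{i-1}$-measurable probability distribution on $\mathcal C_{i-1}$. For all $s\ge1$,
$$\Pr\bigl[\text{token } i\text{ is inner and }\nu(\mathcal C_i)\ge s/\Gamma\ \big|\ \mathcal F_{i-1}\bigr]\le\frac{13}{\sqrt s}.$$
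Proof in Appendix A.

Thus each inner token typically keeps only an $O(1/\Gamma)$ fraction of the texts that would decode correctly, whatever code is used.

### 6.2 What Removes the Loss

For completeness, we record two remedies. The second applies known byte-level conversions [13, 14].

**Proposition 1.** On BPE instances with $P'=P$, there are secure schemes with the following guarantees.

- (a) If the receiver has a list of $L$ tokenizers that includes the sender's, a one-pass sender suffices, and decoding fails given $X$ with probability at most $2^kL\,P(X)$.
- (b) If the sender makes up to one pass per byte, no list is needed, and decoding fails given $X$ with probability at most $2^kP(X)$.

Proof in Appendix A.

Over a given alphabet, there are at most $v^{2v}$ BPE tokenizers with at most $v$ tokens. Part (a) therefore shows that the vocabulary in Theorem 1 must grow with the text. Part (b) shows that $\Theta(\ell)$ passes per token is the right order for removing the loss.

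## 7. Conclusion

Agreement on the distribution of text does not guarantee a covert channel. Without the sender's tokenizer, secure one-pass schemes lose $\log(\ell\log\ell)\pm O(1)$ bits per token in the worst case, and the byte-keyed race with SEAMS attains this bound. At low entropy an unknown tokenizer can consume the whole payload, so any guarantee for cross-family decoding in that regime needs further assumptions.

Our additive constants are too large for Theorems 2 and 3 to predict rates at present-day token lengths. We leave open a polynomial-time decoder with the same loss, and the exact tradeoff between one pass per token and one pass per byte.

## Appendix A. Proofs

### Proof of Lemma 1

Write a transcript $\Pi$ that begins with $(K,m,\lambda)$. Append each move, followed by the tags of the newly exposed edges in a fixed order. When the sender finishes, append all remaining tags. Let $\Pi_e$ be the transcript just before the tag of $e$.

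*The blind sender.* Condition on a partial transcript in the real game. The posterior of the pads and the sender's coins is their prior restricted by two requirements:

- they produce the recorded moves from the recorded responses;
- $y_e+\pi_e(i_e)=\lambda(e)$ for each exposed edge $e$ with tag $(i_e,y_e)$.

Both involve $\lambda$ only through the responses. So the conditional law of the next move depends only on what a blind sender knows. The blind sender draws its move from this law, and aborts if its view is impossible in the real game.

*The distance.* On every transcript possible in the real game, the two games differ only in the conditional laws of the tags. In the real game, $i_e$ is uniform and independent of $(\Pi_e,\pi)$, because nothing before the tag of $e$ depends on it. The chain rule therefore gives
$$D(\text{real}\,\|\,\text{blind})=\sum_e D_e,\qquad D_e=\frac1R\sum_{i=1}^R I\bigl(\pi_e(i);\Pi_e\bigr).$$

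By the same independence, conditioning on a value of $i_e$ changes none of these mutual informations. Write $I_{\mathbf i}$ for mutual information given a value of the whole vector $\mathbf i=(i_e)_e$. Then
$$(R-1)D_e=\frac1R\sum_{j=1}^R\ \sum_{i\ne j}I\bigl(\pi_e(i);\Pi_e\mid i_e=j\bigr)\le\mathbb E_{\mathbf i}\sum_{i\ne i_e}I_{\mathbf i}\bigl(\pi_e(i);\Pi\bigr).$$
The inequality holds because $\Pi$ determines $\Pi_e$ and the pads are independent of $\mathbf i$.

Given $\mathbf i$, the unused pads $\pi_e(i)$, $i\ne i_e$, are mutually independent. Summing over $e$, the right side is therefore at most the mutual information between all unused pads and $\Pi$, given $\mathbf i$. The unused pads are jointly independent of $(K,m,\lambda,\text{tags})$. The rest of $\Pi$ is the move sequence, whose conditional entropy is at most $S$.

Hence the divergence is at most $S/(R-1)$ bits. Pinsker's inequality bounds the distance by $\sqrt{S\ln2/(2(R-1))}\le\sqrt{S/R}$. ∎

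### Proof of Theorem 1

Use $n$ consecutive layers, each with $g$ parallel edges. Label each layer by an independent uniform bijection onto $\{1,\dots,g\}$, so that $\rho=0$.

The sender makes at most $U=n+J+2$ passes, and each offers at most $g$ tokens. We may thus take $S=U\log(Ug)$ and $R=\lceil S/\delta^2\rceil$. There are $ngR(g+1)+1$ words, each contributing at most $d+2g$ tokens to the vocabulary. This gives the stated sizes. By Lemma 1, it remains to bound the success probability in the blind game by $2^{-k}\binom{n+J}{n}$.

Fix the key, tags, payload and coins. Generate the labels lazily: order each layer's edges uniformly and independently, and assign the $j$-th distinct label requested in a layer to its $j$-th edge.

Every posted edge has been exposed, and each pass exposes at most one edge. The first pass and the pass at the sink expose none. So the ranks of the posted edges sum to at most $n+J$.

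For a fixed path, the ranks are uniform on $[g]^n$. There are $\binom{n+J}{n}$ vectors of $n$ positive integers with sum at most $n+J$. Each path is therefore posted with probability at most $\binom{n+J}{n}g^{-n}$.

Given the key and tags, the sets of paths decoded to different payloads are disjoint, so their sizes sum to at most $g^n$. Averaging over the $2^k$ payloads proves the bound. ∎

### Proof of Theorem 2

*Wrong payloads.* The function $f_q$ integrates to 1 on $(0,\infty)$, and the exponential density is at most 1. Thus $\mathbb Ef_q(E)\le1$ for $E\sim\mathrm{Exp}(1)$.

For $m'\ne m$, the noise is independent of the sender's run, and the segments of one splitting read distinct variables. The products $\prod\omega(|w_i|)$ sum to at most 1 over all splittings. So $Z_{m'}$ has conditional mean at most 1 given the noise for $m$. By Markov's inequality, the conditional probability of failure is at most $2^k/Z_m$.

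*The true payload.* Keep only the sender's own splitting $w_1\cdots w_N$. Let $p_i$ be the sender's probability for $w_i$, and put
$$s_i=\frac{E(m,t_i,w_i)}{p_i},\qquad r_i=\frac{q_i}{p_i},\qquad \omega_i=\omega(|w_i|).$$
We set $q_i=0$ after a prefix that is impossible under $P'$.

Assume (1). Since $B\le\ell N$,
$$\sum_i\ln\frac1{\omega_i}=N\ln\ell+(B-N)\ln\frac{\ell}{\ell-1}\le N\ln(e\ell).$$
A token sequence is no more likely than the text it spells, so $\prod p_i\le P(X)$. Also $\prod q_i=P'(X)$, and hence $-\sum\ln r_i\le\kappa N$. Using $|x|=2x_+-x$ and $(\ln r_i)_+\le\ln(1+r_i\omega_i)+\ln(1/\omega_i)$, we get
$$\sum_i|\ln r_i|\le\beta N+2\sum_i\ln(1+r_i\omega_i).$$
Substituting into the definition of $f_q$ gives
$$\frac1{Z_m}\le P(X)\,(2e^2\ell\beta)^N\prod_{i=1}^N G_i,\qquad G_i=s_i\,e^{|\ln s_i|/\beta}\,(1+r_i\omega_i)^{2/\beta}. \tag{3}$$

*Averaging.* We now drop assumption (1). Given the past, $s_i$ is $\mathrm{Exp}(1)$ and independent of $w_i$. Since $\beta\ge3$,
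$$\mathbb E\bigl[s_ie^{|\ln s_i|/\beta}\bigr]\le\mathbb E\,s_i^{4/3}+\int_0^1(s^{2/3}-s^{4/3})\,ds<1.4 .$$
Strings of equal length are mutually exclusive continuations of the current prefix $x$. Therefore
$$\mathbb E[r_i\omega_i\mid\text{past}]\le\sum_j\omega(j)\sum_{|w|=j}P'(w\mid x)\le1 .$$
Jensen's inequality gives $\mathbb E[G_i\mid\text{past}]\le1.4\cdot2^{2/3}<2.25$. Optional stopping for nonnegative supermartingales then gives $\mathbb E\prod_{i\le N}(G_i/2.25)\le1$.

Since $2e^2\cdot2.25<34$, inequality (3) shows that $2^k/Z_m\le\delta\prod_{i\le N}(G_i/2.25)$ whenever (1) holds. Taking expectations finishes the proof. ∎

### Proof of Lemma 2

Condition on $\mathcal F_{i-1}$. The first token and END are not inner, so we may assume that $\mathcal C_{i-1}$ specifies a node and a set $C$ of active edges leaving it. Let $\mathcal U$ be the set of inner nodes of the same tree that lie below $C$. An inner token must end in $\mathcal U$. No earlier pass crossed $C$, so the labelings at these nodes still have their independent prior laws.

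The claim is trivial for $s>\Gamma$. Otherwise put $v=s/\Gamma$ and $t=g/\sqrt s$. Since $\Gamma\le g^2/4$, we have $t\ge2$. Write $\nu(e)$ for the mass of paths through $e$, and define
$$x_e=\min\Bigl(1,\frac{\nu(e)}v\Bigr),\qquad a(u)=\sum_{e\text{ leaving }u}x_e,\qquad Y(u)=\sum_{\text{active }e\text{ leaving }u}x_e .$$

*Few nodes have large $a(u)$.* Let $e(u)$ be the edge entering $u$. Subadditivity gives $a(u)\ge x_{e(u)}$. The sum of $a(u)-x_{e(u)}$ over $\mathcal U$ telescopes to at most the sum of $x_e$ over the tree's last layer, which is at most $1/v$. Since $x_{e(u)}\le1$,
$$\sum_{u\in\mathcal U:\ a(u)\ge2}a(u)\le\frac2v. \tag{4}$$

*These nodes are rarely active enough.* Given $\eta$, two distinct edges leaving $u$ are both active with probability at most $\eta^2$. So the sum of $x_ex_{e'}$ over ordered pairs of distinct active edges has mean at most $\eta^2a(u)^2$. This sum is at least $Y(u)^2-Y(u)$, which is at least $t^2/2$ when $Y(u)\ge t$. Hence
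$$\Pr[Y(u)\ge t]\le\mathbb E\min\bigl(1,\,2\eta^2a(u)^2/t^2\bigr).$$
For any $\theta>0$, (2) gives
$$\mathbb E\min\Bigl(1,\frac{\eta^2}{\theta^2}\Bigr)\le\frac1{Fh}\Bigl(\sum_{2^{-j}\ge\theta}2^j+\sum_{2^{-j}<\theta}\frac{2^{-j}}{\theta^2}\Bigr)\le\frac4{Fh\theta}.$$
Thus $\Pr[Y(u)\ge t]\le6a(u)/(Fht)$, and this probability is zero unless $a(u)\ge2$. By (4),
$$\Pr\Bigl[\max_{u\in\mathcal U}Y(u)\ge t\Bigr]\le\frac{12}{Fhvt}=\frac{12}{\sqrt s}.$$

*The label is chosen blindly.* Condition further on which edges leaving $\mathcal U$ are active. All active labels at a node have equal counts, so this determines the response. It therefore determines the sender's choice of a node $u$ and a label $c$.

If $u\in\mathcal U$, each active edge leaving $u$ still has label $c$ with probability $1/g$. The event $\nu(\mathcal C_i)\ge v$ requires the values $x_e$ of the edges with that label to sum to at least 1. By Markov's inequality, this has probability at most $Y(u)/g$, which is below $1/\sqrt s$ when $Y(u)<t$. Adding the two bounds proves the lemma. ∎

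### Proof of Theorem 3

*Parameters.* Use the instance of Section 6.1 with $\rho=F^2$. Each path has $nF$ edges, and there are $2^H$ equally likely paths. A one-pass run is determined by its posted path, so Lemma 1 applies with $S=H$. Taking $R=HF^2$ makes the distance at most $1/F$.

The logarithm of the number of words is $O(hF^2)\le g$, so $d=g+1$ suffices. Every text then has $2g\cdot nF+g+2=\ell n+g+2$ bytes. Tokens have $O(F^5)$ bytes, which bounds the vocabulary.

*Token counts.* Let $A$ be the number of inner tokens, so that $N=A+b+2$. For an honest text on a random instance, $A$ is binomial with $b(F^2-1)$ trials and success probability $1/F$. Its mean is $n-n/F^2$ and its variance is at most $n$. Chebyshev's inequality gives
$$\Pr\bigl[|A-n|>n/h\bigr]\le4h^2/n\le4h^2/F .$$
By security, the same bound holds for the posted text.

*The blind game.* Fix the key, payload, tags and coins. Let $\mathcal D$ be the set of paths decoded to $m$. We may assume that it is nonempty, and we let $\mu$ be uniform on it. Let $I_i$ indicate that token $i$ is inner.

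Apply Lemma 2 with $\nu=\mu(\cdot\mid\mathcal C_{i-1})$, and bound the contribution of non-inner tokens by 1. This gives
$$\mathbb E\Bigl[\bigl(\Gamma^{I_i}\mu(\mathcal C_i\mid\mathcal C_{i-1})\bigr)^{1/4}\ \Big|\ \mathcal F_{i-1}\Bigr]\le1+\int_0^\infty\min(1,13/x^2)\,dx<9 .$$
We take the factor to be zero after an abort or once $\mu(\mathcal C_{i-1})=0$.

The product of these factors, each divided by 9, is a nonnegative supermartingale. The conditional probabilities multiply to $\mu(X)$, and $9^4<2^{13}$. So, except with probability $2^{-n}$,
$$\mu(X)\le2^{13N+4n}\,\Gamma^{-A}.$$

Given the key and tags, the decoding sets are disjoint and $m$ is uniform. Hence $|\mathcal D|\le2^{H-k+n}$ except with probability $2^{-n}$. On success, $\mu(X)=1/|\mathcal D|$. Outside these two exceptional events, success therefore implies
$$k\le H-A\log\Gamma+13N+5n .$$

Suppose also that $|A-n|\le n/h$. Then $N\le2n$. Since $\log\Gamma\le5h$, we have $A\log\Gamma\ge n\log\Gamma-5n$. Moreover $\ell\log\ell=2F^4(4h+1)\le16\Gamma$. Together these give
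$$k\le H-n\log(\ell\log\ell)+40n,$$
contrary to the hypothesis.

Returning to the real game, the success probability is at most $4h^2/F+1/F+2^{1-n}=o(1)$. ∎

### Proof of Proposition 1

(a) The sender runs the race of Section 5.1. The receiver replays it for every payload and every listed tokenizer, and outputs a payload whose replay produces $X$. The true pair does so. A pair with a wrong payload uses independent noise, so it produces $X$ with probability $P(X)$. A union bound gives the claim.

(b) Suppose the tokenization of a text has a boundary at offset $s$. No merge crossed that offset, so the earlier tokens are exactly $\tau(x_{\le s})$.

Let $x$ be the $t$ bytes written so far, and let $a$ be a byte. Splitting according to where the token containing byte $t+1$ begins gives
$$\Pr[X\text{ begins with }xa]=\sum_{s=0}^{t}\Pr[\tau(X)\text{ begins with }\tau(x_{\le s})]\sum_{w}p\bigl(w\mid\tau(x_{\le s})\bigr),$$
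where $w$ ranges over tokens that begin with $x_{s+1}\cdots x_t\,a$.

The contexts $\tau(x_{\le s})$ are closed under taking prefixes, and those of probability zero can be skipped. So each new byte needs at most one new pass. The sender runs the race on bytes with these exact probabilities. The receiver replays it from $P$, and the argument of (a) applies with $L=1$. ∎
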